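# Gaussian Process Pre-whitening without Smoothness: Valid and Efficient Independence Tests from the Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** A practitioner who removes spatial structure by Gaussian process (GP) regression and then tests for independence needs to know whether the result can be trusted. The usual guarantees require a regression that converges quickly. We show that the first-order condition of the marginal likelihood gives a guarantee that needs no convergence. For any convex class of kernels, in space, in time, or on a network, it yields tests that are valid in finite samples and a slope estimate that is minimax up to an explicit constant. We then consider conditional independence when the mechanism of one variable is random and has a symmetry group. If it is isotropic in dimension at least two, pre-whitening followed by HSIC is consistent against all alternatives and asymptotically equivalent to an oracle that knows both regression functions. No smoothness, Gaussianity, mixing, or additive noise is assumed. For stationary mechanisms we determine exactly which rotation groups allow this: no nonzero vector may have a finite orbit. For every other group, no test is both valid and consistent.

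**Additional Key Words and Phrases:** Gaussian process, marginal likelihood, conditional independence, isotropy, causal inference

## 1. INTRODUCTION

Unrelated variables measured at the same locations often look dependent. Take two independent random fields on the unit square, sampled at $n$ random points. Their sample correlation converges to the correlation between the two realized surfaces, which is typically not zero. More data then make a test designed for iid observations more certain of the wrong answer.

Flaxman et al. [2015] proposed a general remedy: regress on location with a GP, and apply the Hilbert-Schmidt Independence Criterion (HSIC) to the residuals. They argued that GP regression is the most general tool for this purpose. Their justification is consistency of the regression, but this does not establish validity. A test works at the scale $n^{-1/2}$, and a consistent regression can leave much larger errors.

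*Example 1.1.* Let $X(s)=\cos(Ns_1+b)$ and $Y(s)=\cos(Ns_1+b')$, with independent uniform phases. These fields are stationary and independent. For large $N$, however, a sample of them resembles iid pairs with correlation $\cos(b-b')$. Now give the second wave a uniformly random direction. It is equally rough, but it lines up with the first only with probability of order $1/N$.

The example suggests that symmetry can do the work usually assigned to smoothness. We prove that it can, identify the symmetries that suffice, and show that the marginal likelihood exploits them automatically.

## 2. CONTRIBUTIONS

### 2.1. Approach

We observe $(X_i,Y_i)$ at locations $S_i$. Let $A$ be a Gram matrix of the pairs $(X_i,S_i)$, and $L$ a Gram matrix of the $Y_i$. The test has three steps:

(1) Fit a GP to the features of $(X,S)$, maximizing the marginal likelihood over a whole convex class of kernels, such as all isotropic kernels of variance at most one. Call the fitted covariance $\hat\Sigma$.

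(2) Compute HSIC with $\hat\Sigma^{-1}$ in place of the centering matrix:
$$T_n=\tfrac1n\operatorname{tr}\big(\hat\Sigma^{-1}A\hat\Sigma^{-1}L\big).\tag{1}$$

(3) Compare $T_n$ with a fixed constant or with a bootstrap quantile.

The kernel is fitted to $X$, but the class is chosen to contain the covariance of $Y$. If the residuals of $X$ lined up with some kernel in the class, adding that kernel would raise the likelihood. At an optimum they therefore line up with none, including the unknown kernel of $Y$. This leads to three results.

(1) **Any index set.** For Gaussian errors, the pre-whitened $t$ statistic has tails bounded by Student's law with one degree of freedom. Its detection boundary is minimax up to constants (Theorem 4.2).

(2) **An exact boundary.** Our main result, Theorem 4.3, is a dichotomy over symmetry groups. Either the test based on (1) matches the oracle for all measurable mechanisms, or no valid and consistent test exists.

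(3) **Learning is necessary.** Under isotropy, smoothers chosen without looking at $X$ can leave a null variance that is too large by a factor $n^{1/d}$ (Proposition 4.8).

### 2.2. Related Work

Statistics of the form (1) go back to Gretton et al. [2005] and K. Zhang et al. [2011]. We use the feature-space residuals of Flaxman et al. [2015]; see also Q. Zhang et al. [2017]. Rigorous guarantees for residual tests are given by Shah and Peters [2020], Lundborg et al. [2022], and Bergen et al. [2026], whose calibration we adapt. They require the product of the two mean squared regression errors to be $o(1/n)$. Over Hölder classes, root-$n$ estimation of the expected conditional covariance requires average smoothness at least $d/4$ [Robins et al. 2009].

Without assumptions, conditional independence is testable neither uniformly [Shah and Peters 2020] nor pointwise [Sutherland 2026]. Our impossibility proof uses the same diagonal scheme as Sutherland's, within a class of invariant mechanisms. Expressing independence of causal mechanisms through a random group element is an idea developed by Besserve et al. [2018].

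In spatial statistics, Clifford et al. [1989] correct the correlation test using estimated autocovariances, and Müller and Watson [2022] control size over a specified class of covariances. Harris [2020] gives a finite-sample test for stationary series, which needs regularly spaced observations. Dupont et al. [2022] residualize the exposure with splines, and Gilbert et al. [2024] prove consistency of GP-weighted least squares under continuous confounding. Those two papers allow a fixed confounder, so their assumptions and ours are not nested.

The first-order condition that we use is classical [Anderson 1973; Lindsay 1983]. To our knowledge, its use to certify a test on a second variable is new, as is the dichotomy.

## 3. BACKGROUND

### 3.1. Gaussian Processes in Feature Space

For $n$-tuples $u,w$ of vectors in a Hilbert space and an $n\times n$ matrix $B$, write $u^TBw=\sum_{ij}B_{ij}\langle u_i,w_j\rangle$ and $\|u\|^2=u^Tu$. Matrix norms are operator norms, and $\preceq$ is the semidefinite order. Constants $C,c>0$ may change between lines and do not depend on $n$.

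Let $\Phi=(\Phi_1,\dots,\Phi_n)$ have Gram matrix $A$, and put
$$J(\Sigma)=\operatorname{tr}(\Sigma^{-1}A)+\log\det\Sigma .$$
For scalar data, this is twice the negative log marginal likelihood, up to a constant. In general it is that quantity averaged over Gaussian projections of the features.

Given a convex set $\mathcal C$ of positive definite matrices, we call $\hat\Sigma\in\mathcal C$ a *fit* if the derivative of $J$ at $\hat\Sigma$ toward every $\Gamma\in\mathcal C$ is nonnegative. With $r=\hat\Sigma^{-1}\Phi$, this reads
$$r^T(\Gamma-\hat\Sigma)r\le\operatorname{tr}\big(\hat\Sigma^{-1}(\Gamma-\hat\Sigma)\big)\quad\text{for all }\Gamma\in\mathcal C.\tag{2}$$
Every local minimizer is a fit. Our results hold for any fit chosen measurably from the $(X_i,S_i)$. When $\hat\Sigma=I+K$, the tuple $r$ is the residual of GP regression with kernel $K$ and unit noise variance.

### 3.2. Invariant Mechanisms

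Let $G$ be a closed subgroup of $O(d)$, with identity component $G^\circ$. A jointly measurable random field on $\mathbb R^d$ is *$G$-invariant* if its finite-dimensional laws are unchanged by $s\mapsto Rs+b$, for all $R\in G$ and $b\in\mathbb R^d$. Thus $G=\{I\}$ means stationary, and $G=SO(d)$ means isotropic.

A *mechanism* is a field $Q=(Q_s)$ of probability measures, where $Q_s$ is the law of $Y$ at $s$. Any invariant field observed through a fixed noise channel gives an invariant mechanism. So does any periodic measurable mechanism moved by a Haar-distributed $R\in G$ and an independent uniform shift. Invariance therefore places no limit on roughness.

### 3.3. Cited Inequalities

*Convex concentration* [Talagrand 1995, consequence of Theorem 4.1.1]. Let $V_1,\dots,V_n$ be independent Hilbert-valued variables with $\|V_i\|\le2$. If $F$ is convex and 1-Lipschitz, then $F(V)$ deviates from its median by $t$ or more with probability at most $4e^{-t^2/64}$.

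*Matrix Chernoff bound* [Tropp 2012, Theorem 1.1]. Take $N$ iid positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $b$. For $0<\delta<1$, their average is within $\delta$ of $I$ with probability at least $1-2ne^{-\delta^2N/(3b)}$.

*Van der Corput bound* [Stein 1993, Chapter VIII, Proposition 5]. Let $\chi$ be smooth and supported in a ball. Let $p$ be smooth and real, with some partial derivative of order $k\ge1$ of absolute value at least one on the support of $\chi$. Then $|\int e^{i\lambda p}\chi|\le C\lambda^{-1/k}$, uniformly over such $p$ with bounded $C^{k+1}$ norm.

## 4. THEORETICAL DEVELOPMENT

### 4.1. The Marginal Likelihood Pre-whitens

In this subsection the locations are arbitrary.

LEMMA 4.1. *(i) If $\mathcal C$ is a cone, then $\Phi^T\hat\Sigma^{-1}\Phi=n$, and $r^T\Gamma r\le\operatorname{tr}(\hat\Sigma^{-1}\Gamma)$ for all $\Gamma\in\mathcal C$.*

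*(ii) Let $\|\Phi_i\|\le1$ and $\mathcal C=I+K_0+\mathcal K$, where $K_0\succeq0$ and $\mathcal K$ is a convex set of positive semidefinite matrices containing $0$. Write $\hat\Sigma=I+K_0+\hat K$ and $\mu=r^T\hat Kr-\operatorname{tr}(\hat\Sigma^{-1}\hat K)$. Then $0\le\mu\le n/4$ and*
$$r^TKr\le\operatorname{tr}(\hat\Sigma^{-1}K)+\mu\quad\text{for all }K\in\mathcal K.\tag{3}$$

PROOF. For (i), take $\Gamma=2\hat\Sigma$ and $\Gamma=\hat\Sigma/2$ in (2) to get $r^T\hat\Sigma r=n$. Substituting this into (2) gives the inequality.

For (ii), (3) is a rearrangement of (2), and $K=0$ gives $\mu\ge0$. Finally,
$$\mu\le r^T(K_0+\hat K)r=\Phi^T(\hat\Sigma^{-1}-\hat\Sigma^{-2})\Phi\le n/4.\qquad\square\tag{4}$$

Consider first real data $Y=\beta X+U$, with $n\ge2$, $X\ne0$, and $U$ independent of $X$. We condition on $X$ and take $\Phi=X$. Ordinary least squares after multiplication by $\hat\Sigma^{-1/2}$ gives
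$$\hat\beta=\frac{r^TY}{r^TX},\qquad \mathrm{se}^2=\frac{\|\hat\Sigma^{-1/2}(Y-\hat\beta X)\|^2}{(n-1)\,r^TX}.$$

THEOREM 4.2. *(a) Let $\mathcal C$ be any convex cone of positive definite matrices, and let $U\sim\mathcal N(0,\Gamma)$ with $\Gamma\in\mathcal C$. For every $t\ge1$,*
$$P(|\hat\beta-\beta|>t\,\mathrm{se})\le \tfrac2\pi\arctan(1/t).$$

*(b) Let $\mathcal K$ be a compact convex set of positive semidefinite matrices of trace at most $vn$. Put $\mathcal C=\{\tau(I+K):\tau>0,\ K\in\mathcal K\}$ and $\rho^{-2}=\min_{K\in\mathcal K}X^T(I+K)^{-1}X$. A fit exists, and whenever $\mathbf E\,UU^T\in I+\mathcal K$,*
$$\mathbf E(\hat\beta-\beta)^2\le(1+v)\rho^2,\qquad P(|\hat\beta|\le t\,\mathrm{se})\le3(1+t^2)(1+v)\rho^2/\beta^2 .$$
*Even for Gaussian $U$, every estimator has worst-case risk at least $\rho^2$, and every level-$\alpha$ test of $\beta=0$ has worst-case power at most $\alpha+|\beta|/(2\rho)$.*

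PROOF. By Lemma 4.1(i), $e=n^{-1/2}\hat\Sigma^{-1/2}X$ is a unit vector. Decompose $\hat\Sigma^{-1/2}U=\zeta e+\zeta_\perp$ orthogonally. Then $\hat\beta-\beta=\zeta/\sqrt n$ and $\mathrm{se}^2=\|\zeta_\perp\|^2/(n(n-1))$. With $\Gamma=\mathbf E\,UU^T$, the lemma gives
$$a:=\mathbf E\zeta^2=\tfrac1n r^T\Gamma r\le\tfrac1n\operatorname{tr}(\hat\Sigma^{-1}\Gamma)=\tfrac1n\big(a+\mathbf E\|\zeta_\perp\|^2\big).\tag{5}$$

*Part (a).* The event is $F>0$, where $F=\zeta^2-t^2\|\zeta_\perp\|^2/(n-1)$. As a quadratic form in standard normal variables, $F$ has at most one positive eigenvalue $\lambda_0$, and $\lambda_0\le a$. If it has none, we are done.

Otherwise $F=\lambda_0\xi_0^2-\sum_{j\ge1}\lambda_j\xi_j^2$, with $\lambda_j\ge0$ and iid standard normal $\xi_j$. By (5), $\mathbf EF\le(1-t^2)a$. Hence $\sum_{j\ge1}\lambda_j\ge\lambda_0+(t^2-1)a\ge t^2\lambda_0$.

The function $x\mapsto P(\xi_0^2>x)$ is decreasing and convex. Jensen's inequality, used as in Mickey and Brown [1966], gives $P(F>0)\le P(\xi_0^2>t^2\xi_1^2)=\frac2\pi\arctan(1/t)$.

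*Part (b).* Minimizing $J$ over $\tau$ leaves a continuous function on $\mathcal K$, so a fit $\hat\Sigma=\tau(I+\hat K)$ exists. Lemma 4.1(i) gives $\tau n=X^T(I+\hat K)^{-1}X\ge\rho^{-2}$. Therefore
$$\operatorname{tr}(\hat\Sigma^{-1}\Gamma)\le(1+v)n/\tau\le(1+v)n^2\rho^2 .$$
By (5), this proves the risk bound and shows that $\mathbf E\,\mathrm{se}^2\le2(1+v)\rho^2$. If $|\hat\beta|\le t\,\mathrm{se}$, then $\beta^2\le(1+t^2)((\hat\beta-\beta)^2+\mathrm{se}^2)$, and Markov's inequality applies.

The lower bounds are the standard least favorable covariance argument [Verdú and Poor 1984]. At the minimizing $K$, the Gaussian model has a sufficient statistic with law $\mathcal N(\beta,\rho^2)$. Its minimax risk is $\rho^2$, and its total variation distance from $\mathcal N(0,\rho^2)$ is at most $|\beta|/(2\rho)$. □

### 4.2. Testing Conditional Independence under Symmetry

We now drop linearity and let $X$ and $Y$ take values in standard Borel spaces. We use the following assumptions.

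*Design.* The $(X_i,S_i)$ are iid, and $S$ has a bounded density with bounded support in $\mathbb R^d$. The law of $X$ given $S$ is arbitrary.

*Features.* The maps $\phi$ and $\psi$ are measurable, with values in the unit balls of separable Hilbert spaces. The mean of $\phi(X,S)\otimes\psi(Y)$ determines the law of $(X,Y,S)$, as it does for Gaussian RBF kernels. We put $\Phi_i=\phi(X_i,S_i)$ and $\Psi_i=\psi(Y_i)$.

*Invariant Null.* A $G$-invariant mechanism $Q$ is drawn once, independently of all $(X_i,S_i)$. Given these variables, the $Y_i$ are independent with laws $Q_{S_i}$. In particular, $X\perp\!\!\!\perp Y\mid S$ holds given $Q$.

A *fixed alternative* is any iid law that satisfies the design assumption and violates $X\perp\!\!\!\perp Y\mid S$. A *local alternative* multiplies the null law of each observation, given $Q$, by $1+n^{-1/2}h_Q(x,y,s)$. Here $h_Q$ is jointly measurable, uniformly bounded, and has mean zero given $Q$.

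Define, using the Haar probability measure,
$$\kappa_\theta(z)=\int_{G^\circ}\cos\langle\theta,Rz\rangle\,dR,\qquad (K_\theta)_{ij}=\kappa_\theta(S_i-S_j),\qquad\theta\in\mathbb R^d .$$
Let $\mathcal K_G$ be the closed convex hull of $0$, $I$, and all $K_\theta$. Let $K_0$ be the Gram matrix of a fixed Gaussian or Matérn kernel $k_0$ with unit variance. We fit over the compact set $I+K_0+\mathcal K_G$.

Define the regression functions and true residuals by
$$g(s)=\mathbf E[\phi(X,S)\mid S=s],\quad \eta_i=\Phi_i-g(S_i),\qquad f(s)=\int\psi\,dQ_s,\quad\epsilon_i=\Psi_i-f(S_i).$$
We also write $f$ and $g$ for the tuples of their values at the $S_i$. Put
$$W_n=n^{-1/2}\sum_ir_i\otimes\Psi_i,\qquad W_n^*=n^{-1/2}\sum_i\eta_i\otimes\epsilon_i ,$$
so that $T_n=\|W_n\|^2$. Let $C_Q$ be the covariance operator of $\eta_1\otimes\epsilon_1$ given $Q$, under the null. We compare three tests.

(1) The *conservative test* rejects when $T_n\ge5/(4\alpha)$.

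(2) The *calibrated test* rejects when $T_n$ exceeds the $1-\alpha$ quantile $\hat q$, given the data, of $\|n^{-1/2}\sum_i\xi_i\,r_i\otimes\tilde\epsilon_i\|^2$. The $\xi_i$ are iid standard normal, and $\tilde\epsilon_i$ is the projection of $(\hat\Sigma^{-1}\Psi)_i$ onto the ball of radius 2.

(3) The *oracle test* rejects when $\|W_n^*\|^2$ exceeds the $1-\alpha$ quantile $q_Q$ of $\|\mathcal N(0,C_Q)\|^2$.

The first two tests need only Gram matrices and use no sample splitting.

THEOREM 4.3. *Let $G$ be a closed subgroup of $O(d)$.*

*(a) Under every invariant null and for every $n$, $\mathbf ET_n\le5/4$. Hence the conservative test has level $\alpha$.*

*(b) Suppose that no nonzero vector has a finite $G$-orbit. Under every invariant null and every local alternative, $W_n-W_n^*\to0$ in probability, and*
$$P(C_Q\neq0\text{ and the calibrated and oracle tests disagree})\to0 .$$
*Under the null, the rejection probability of the calibrated test given $Q$ tends to $\alpha$ in probability on $\{C_Q\ne0\}$. The conservative and calibrated tests both have power tending to one at every fixed alternative.*

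*(c) Suppose that some nonzero vector has a finite $G$-orbit. Fix a design density and let $X,Y\in\{-1,1\}$. If any sequence of tests has power tending to one at every fixed alternative, then its rejection probability has limit superior one under some invariant null.*

Isotropy in dimension $d\ge2$ falls under (b). Stationarity alone falls under (c) in every dimension.

### 4.3. The Learned Kernel Does Not Overfit

The class $\mathcal K_G$ allows arbitrary spectra at arbitrarily high frequencies, and it is fitted to the observations used in the test. The main task is to show that the fit does not absorb the noise. Write $B_0=(I+K_0)^{-1}$, and note that $\hat\Sigma^{-2}\preceq\hat\Sigma^{-1}\preceq B_0$.

LEMMA 4.4. *Let $f$ be a $G$-invariant field with values in a separable Hilbert space, independent of the design, with $v=\mathbf E\|f(0)\|^2<\infty$. Let $K_f$ be its expected Gram matrix given the design. Then $K_f=\int K_\theta\,\pi(d\theta)$ for a measure $\pi$ of mass $v$. Moreover, $g^TB_0g$, $f^TB_0f$, $\operatorname{tr}(B_0K_0)$, and $\operatorname{tr}(B_0K_f)$ are all $o_P(n)$.*

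PROOF. By stationarity, $\mathbf E\|f(z)-f(0)\|^2=\mathbf E\int_{[0,1]^d}\|f(s+z)-f(s)\|^2ds$. This tends to zero with $z$, by continuity of translation in $L^2$ and dominated convergence. Bochner's theorem therefore gives $\mathbf E\langle f(z),f(0)\rangle=\int\cos\langle\theta,z\rangle\,\pi(d\theta)$. Replacing $z$ by $Rz$ and averaging over $G^\circ$ proves the first claim.

For a square-integrable Hilbert-valued function $h$, the ridge regression identity is
$$h^TB_0h=\min_u\sum_i\|h(S_i)-u(S_i)\|^2+\|u\|_{k_0}^2 .$$
The minimum is over the vector-valued reproducing kernel Hilbert space of $k_0$, which is dense in $L^2(P_S)$. Thus $\mathbf E\,h^TB_0h=o(n)$. Apply this to $h=g$, to $h(s)=k_0(s,\cdot)$, and to each realization of $f$. Dominated convergence then gives $\mathbf E\operatorname{tr}(B_0K_f)=\mathbf Ef^TB_0f=o(n)$. □

For the rest of this subsection, assume that no nonzero vector has a finite orbit.

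LEMMA 4.5. *There are $C,\gamma>0$ such that $|\kappa_\theta(z)|\le C|\langle\theta,z\rangle|^{-\gamma}$ for all $\theta,z$.*

PROOF. Since $G/G^\circ$ is finite, $G^\circ$ fixes no nonzero vector, and so $\int_{G^\circ}R\,dR=0$. The functions $R\mapsto\operatorname{tr}(BR)$ form a finite-dimensional space $\mathcal V$ of real analytic functions on $G^\circ$, all with mean zero. A nonzero $p\in\mathcal V$ is therefore nonconstant. As $G^\circ$ is connected, $p$ has a nonzero derivative of positive order at each point, in analytic coordinates.

Fix $p$ with $\|p\|_\infty=1$. Cover $G^\circ$ by finitely many coordinate balls, on each of which one such derivative is bounded away from zero. These bounds persist in a neighborhood of $p$ in $\mathcal V$. A partition of unity and the van der Corput bound give polynomial decay of $\int e^{i\lambda p}dR$, uniformly on that neighborhood.

The unit sphere of $\mathcal V$ is compact, so $|\int e^{ip}dR|\le C\|p\|_\infty^{-\gamma}$ throughout $\mathcal V$. For $p(R)=\langle\theta,Rz\rangle$ we have $\|p\|_\infty\ge|\langle\theta,z\rangle|$. □

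LEMMA 4.6. *Write $B_K=(I+K_0+K)^{-1}$. Given the design $S_{1:n}$, let $V_1,\dots,V_n$ be independent Hilbert-valued variables with $\|V_i\|\le2$. Uniformly over their conditional laws,*
$$\sup_{K\in\mathcal K_G}\big|V^TB_KV-\mathbf E[V^TB_KV\mid S_{1:n}]\big|=o_P(n).$$

PROOF. Fix $0<\delta<1/2$. We cover the matrices $B_K$ by $e^{o(n)}$ balls of radius $4\delta$. Let $\Lambda=n^{1/(2d)}$ and $m=3d+1$, and let $D\ge1$ bound the diameter of the support of $S$.

*Step 1: The design.* The density of $\langle u,S\rangle$ is bounded uniformly over unit vectors $u$. With probability tending to one, the following hold for all such $u$.

(E1) Every slab $\{s:|\langle u,s\rangle-t|\le\Lambda^{-1/2}\}$ contains at most $Cn\Lambda^{-1/2}$ design points.

(E2) At most $2m$ indices belong to a pair $i\ne j$ with $|\langle u,S_i-S_j\rangle|\le n^{-3}$.

Slabs form a Vapnik-Chervonenkis class, so their empirical frequencies have uniform error $O_P(n^{-1/2})$. This gives (E1).

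If (E2) fails, the graph of such pairs contains a forest with $m$ edges. Replace $u$ by a point of an $n^{-3}$-net of the sphere, which changes the threshold to $Cn^{-3}$. For a fixed net point and forest, integrating out leaves one at a time bounds the probability by $(Cn^{-3})^m$. There are $O(n^{3d})$ net points and at most $n^{2m}$ forests. Hence (E2) fails with probability $O(1/n)$. We work on (E1) and (E2) from now on.

*Step 2: Low frequencies.* Let $\mathcal K_{\rm low}$ be the convex hull of $0$ and the $K_\theta$ with $|\theta|\le\Lambda$. On $[-\Lambda D,\Lambda D]$, the Taylor polynomial of the cosine of degree less than $k=\lceil e^2\Lambda D\rceil$ has error at most $e^{-k}$. This is below $n^{-2}$ for large $n$.

Thus $\mathcal K_{\rm low}$ lies within $1/n$ of the linear space of matrices $(p(S_i-S_j))_{ij}$, where $p$ is a polynomial of degree less than $k$. This space has dimension at most $k^d=O(\sqrt n)$. Members of $\mathcal K_{\rm low}$ have norm at most $n$. By a volume bound, $\mathcal K_{\rm low}$ contains a $\delta$-net of size $\exp(O(\sqrt n\log n))$.

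*Step 3: Single high frequencies.* Let $\mathcal A$ consist of $0$, $I$, and the $K_\theta$ with $|\theta|>\Lambda$. Bound the $i$th absolute row sum of $K_\theta$ using the slab with $u=\theta/|\theta|$ and $t=\langle u,S_i\rangle$. Points inside it are counted by (E1), and Lemma 4.5 applies to the others. Every member of $\mathcal A$ therefore has norm at most
$$b=Cn(\Lambda^{-1/2}+\Lambda^{-\gamma/2})=O(n^{1-c}).$$

The set $\mathcal A$ also contains a $\delta$-net of size $n^{O(1)}$. For $|\theta|\le n^{3+2/\gamma}$, this holds because the entries of $K_\theta$ are $D$-Lipschitz in $\theta$. For larger $\theta$, Lemma 4.5 and (E2) show that the entries of $K_\theta-I$ are $O(n^{-2})$ outside one $2m\times2m$ principal block. That block has at most $n^{2m}$ possible positions, and its entries lie in $[-1,1]$.

*Step 4: Mixtures.* By continuity, it suffices to treat $K=K_{\rm low}+K_{\rm high}$, where $K_{\rm low}\in\mathcal K_{\rm low}$ and $K_{\rm high}$ is a finite convex combination of members of $\mathcal A$. Replace $K_{\rm low}$ and each of these members by a net point. This moves $B_K$ by at most $2\delta$, since inversion is 1-Lipschitz on matrices that dominate $I$.

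We now sparsify by sampling, in the manner of Spielman and Srivastava [2011]. Draw $N=\lceil3(1+b)\delta^{-2}\log(4n)\rceil$ matrices $K^{(l)}$ independently, using the weights in $K_{\rm high}$. The matrices
$$(I+K_{\rm high})^{-1/2}(I+K^{(l)})(I+K_{\rm high})^{-1/2}$$
have mean $I$ and norm at most $1+b$. By the matrix Chernoff bound, some average $K'$ of $N$ net points satisfies
$$(1-\delta)(I+K_{\rm high})\preceq I+K'\preceq(1+\delta)(I+K_{\rm high}).$$
These relative bounds survive adding $K_0+K_{\rm low}$ to both matrices. Replacing $K_{\rm high}$ by $K'$ thus moves $B_K$ by at most $\delta/(1-\delta)\le2\delta$. The number of resulting matrices is $\exp(O((\sqrt n+N)\log n))=e^{o(n)}$.

*Step 5: Concentration.* Each resulting matrix $B$ depends only on the design and satisfies $0\preceq B\preceq I$. The function $(V^TBV)^{1/2}$ is convex, 1-Lipschitz, and at most $2\sqrt n$. By convex concentration, for large $n$, $V^TBV$ is within $\delta n$ of its conditional mean except with probability $4e^{-c\delta^2n}$. A union bound, together with $\|V\|^2\le4n$, bounds the supremum by $33\delta n$ with probability tending to one. □

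LEMMA 4.7. *Let $H=I-\hat\Sigma^{-1}$. Then $\|r-\eta\|^2$, $\mu$, $\operatorname{tr}H$, and $r^TK_0r$ are all $o_P(n)$.*

PROOF. We have $0\preceq H-H^2\preceq B_0$ and $\Phi=g+\eta$. By (4), Lemma 4.4, and the Cauchy-Schwarz inequality,
$$r^T(K_0+\hat K)r=\Phi^T(H-H^2)\Phi=\eta^TH\eta-\|H\eta\|^2+o_P(n).$$
Also $\operatorname{tr}H=\operatorname{tr}(\hat\Sigma^{-1}\hat K)+o_P(n)$ by Lemma 4.4. The definition of $\mu$ now gives
$$\operatorname{tr}H+\mu+r^TK_0r+\|H\eta\|^2=\eta^TH\eta+o_P(n).\tag{6}$$

For fixed $K$, the conditional mean of $\eta^T(I-B_K)\eta$ is at most $\operatorname{tr}(I-B_K)$. This is because the $\eta_i$ are conditionally independent and centered, with $\mathbf E[\|\eta_i\|^2\mid S_i]\le1$. Lemma 4.6 and the law of large numbers for $\|\eta\|^2$ therefore give $\eta^TH\eta\le\operatorname{tr}H+o_P(n)$.

Substitute this into (6). The three nonnegative terms $\mu$, $r^TK_0r$, and $\|H\eta\|^2$ must each be $o_P(n)$. Then $\eta^TH\eta\le2\sqrt n\|H\eta\|=o_P(n)$, so (6) gives $\operatorname{tr}H=o_P(n)$. Finally, $r-\eta=\hat\Sigma^{-1}g-H\eta$, and $\|\hat\Sigma^{-1}g\|^2\le g^TB_0g=o_P(n)$. □

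### 4.4. Proof of Theorem 4.3

Let $\mathcal F$ be generated by the $(X_i,S_i)$. The fit and $r$ are $\mathcal F$-measurable.

*Part (a).* By stationarity, $\mathbf E[L\mid\mathcal F]=K_f+(\mathbf E\|\Psi_1\|^2-v)I$, where $v=\mathbf E\|f(0)\|^2\le\mathbf E\|\Psi_1\|^2\le1$. By Lemma 4.4, this matrix belongs to $\mathcal K_G$. Since $T_n=r^TLr/n$, inequality (3) gives $\mathbf E[T_n\mid\mathcal F]\le1+1/4$.

*Part (b).* We treat the null and the two kinds of alternative in turn.

*Case 1: The null.* Write
$$W_n-W_n^*=n^{-1/2}\sum_i(r_i-\eta_i)\otimes\epsilon_i+n^{-1/2}\sum_ir_i\otimes f(S_i).$$
Given $\mathcal F$ and $Q$, the $\epsilon_i$ are independent and centered, with second moments at most one. Hence, by (3),
$$\mathbf E\big[\|W_n-W_n^*\|^2\mid\mathcal F\big]\le\frac{\|r-\eta\|^2+r^TK_fr}{n}\le\frac{\|r-\eta\|^2+\operatorname{tr}(B_0K_f)+\mu}{n}.$$
This is $o_P(1)$ by Lemmas 4.4 and 4.7.

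For the calibration, note that $\hat\Sigma^{-1}\Psi-\epsilon=\hat\Sigma^{-1}f-H\epsilon$. Here $\|\hat\Sigma^{-1}f\|^2\le f^TB_0f$ and $\mathbf E[\|H\epsilon\|^2\mid\mathcal F]\le\operatorname{tr}H$. Since $\|\epsilon_i\|\le2$, projection does not increase the error, and $\|\tilde\epsilon-\epsilon\|^2=o_P(n)$. Consequently,
$$\frac1n\sum_i\|r_i\otimes\tilde\epsilon_i-\eta_i\otimes\epsilon_i\|^2\le\frac8n\big(\|r-\eta\|^2+\|\tilde\epsilon-\epsilon\|^2\big)=o_P(1).$$
The left side is the mean squared distance, given the data, between the bootstrap sum and $n^{-1/2}\sum_i\xi_i\,\eta_i\otimes\epsilon_i$. The latter is conditionally Gaussian. Its covariance tends to $C_Q$ in trace norm by the strong law of large numbers, applied given $Q$.

If $C_Q\ne0$, the distribution function of $\|\mathcal N(0,C_Q)\|^2$ is continuous and strictly increasing on $[0,\infty)$. Thus $\hat q\to q_Q$ in probability on that event. Given $Q$, the central limit theorem in Hilbert space gives $W_n^*\Rightarrow\mathcal N(0,C_Q)$. The claims about disagreement and level follow.

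*Case 2: Local alternatives.* The likelihood ratio against the null has second moment at most $\exp(\sup h_Q^2)$. By the Cauchy-Schwarz inequality, events whose null probability vanishes also have vanishing probability under the alternative.

*Case 3: Fixed alternatives.* Lemma 4.7 does not involve $Y$, so $n^{-1/2}W_n\to\Delta=\mathbf E[\eta_1\otimes\Psi_1]$ in probability. This is the difference between the mean embeddings of the true law and of $P_S\,P_{X|S}\,P_{Y|S}$. Hence $\Delta\ne0$ and $T_n/n\to\|\Delta\|^2>0$. Both critical values are bounded, since Markov's inequality gives $\hat q\le4\|r\|^2/(n\alpha)\le4/\alpha$.

*Part (c).* Let $O$ be the finite orbit of $\theta_0\ne0$. For functions $u,w$ bounded by $1/2$ and a constant $|\lambda|\le1/4$, let $P(u,w,\lambda)$ have the given design law and
$$P(X=x,Y=y\mid S=s)=\tfrac14\big[(1+xu(s))(1+yw(s))+\lambda xy\big].$$
Conditional independence holds exactly when $\lambda=0$. With independent uniform phases $b_{l,\theta}$, set
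$$g_j(s)=\sum_{l\le j}a_l\cos(N_l\langle\theta_0,s\rangle),\qquad f_j(s)=\sum_{l\le j}\frac{a_l}{|O|}\sum_{\theta\in O}\cos(N_l\langle\theta,s\rangle+b_{l,\theta}).$$
We choose frequencies $N_j$ and increasing sample sizes $n_j$ inductively, with $n_0=1$ and $a_j=2^{-j-1}/n_{j-1}$ for $j\ge1$.

Fix the earlier choices and the phases, and let $N_j\to\infty$. By the Riemann-Lebesgue lemma, the conditional probabilities of $P(g_j,f_j,0)$ converge weak-* in $L^\infty(P_S)$ to those of $P(g_{j-1},f_{j-1},\lambda_j)$, where
$$\lambda_j=\frac{a_j^2}{2|O|}\sum_{\theta\in O\cap\{\pm\theta_0\}}\cos b_{j,\theta}.$$
This is almost surely nonzero. Weak-* convergence extends to any fixed number of observations, because the conditional probabilities are bounded and product functions span a dense subspace of $L^1$. The rejection probability of any fixed test therefore converges.

By consistency and dominated convergence, we can choose $n_j>n_{j-1}$ so that the rejection probability under $P(g_{j-1},f_{j-1},\lambda_j)$, averaged over the phases, exceeds $1-1/j$. We then choose $N_j$ so large that the same holds under $P(g_j,f_j,0)$.

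Let $g_\infty$ and $f_\infty$ be the uniform limits. The function $g_\infty$ is deterministic. The field $f_\infty$ is $G$-invariant, since translations shift the phases and $G$ permutes $O$. So $P(g_\infty,f_\infty,0)$ is an invariant null. Its total variation distance from $P(g_j,f_j,0)$ is at most $\sum_{l>j}a_l\le2^{-j-1}/n_j$ per observation. At sample size $n_j$, the test therefore rejects it with probability at least $1-1/j-2^{-j-1}$. □

### 4.5. The Kernel Must Be Learned

For scalar $|X_i|\le1$ and $G=SO(d)$, inequality (3) gives $r^TK_\theta r\le5n/4$ for every $\theta$. Compare this with residuals $BX$, where $B$ depends only on the locations. Examples are differencing within pairs of neighbors and GP regression with a prespecified kernel. The trace condition below says that $B$ retains a fixed share of the noise.

PROPOSITION 4.8. *Let $G=SO(d)$, $d\ge2$, and $\delta>0$. There is $c>0$ such that the following holds with probability at least $1-\delta$ over the design. For every $B$ with $0\preceq B\preceq I$ and $\operatorname{tr}B\ge n/3$, there are $\theta$ and a function $|g|\le1$ with*
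$$(Bg)^TK_\theta(Bg)\ge c\,n^{1+1/d}.$$

If $\mathbf E[X\mid S]=g$ and $Y$ is an independent centered field with covariance $\kappa_\theta$, the variance of $X^TBY$ given the design is at least this large.

PROOF. Let $e_\theta=(e^{i\langle\theta,S_j\rangle})_j$ and $F(\theta,\theta')=e_\theta^*Be_{\theta'}$. Averaging over $\theta\sim\mathcal N(0,\lambda^2I)$ gives
$$\mathbf E_\theta F(\theta,\theta)\ge\operatorname{tr}B-\sum_{j\ne k}e^{-\lambda^2|S_j-S_k|^2/2}.$$
The sum has expectation at most $Cn^2\lambda^{-d}$. If $\lambda$ is a large multiple of $n^{1/d}$, the sum is at most $n/12$ with probability at least $1-\delta$, and the average is then at least $n/4$. Since $F(\theta,\theta)\le n$ and $P(|\theta|>\lambda\sqrt{8d})\le1/8$, some $|\theta|\le\lambda\sqrt{8d}$ has $F(\theta,\theta)\ge n/8$.

The function $F(\theta,\cdot)$ is $Cn$-Lipschitz. So $|F(\theta,\theta')|\ge n/16$ on a fraction at least $cn^{-(d-1)/d}$ of the sphere $|\theta'|=|\theta|$. The average of $|F(\theta,\theta')|^2$ over this sphere equals $e_\theta^*BK_\theta Be_\theta$, which is therefore at least $cn^{1+1/d}$. One of $g=\cos\langle\theta,\cdot\rangle$ and $g=\sin\langle\theta,\cdot\rangle$ contributes at least half of it. □

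## 5. APPLICATIONS

### 5.1. Spatial Data

The same lemmas give a Frisch-Waugh-Lovell theorem for rough spatial effects. Under the design assumption, let $|X|\le1$ and
$$Y_i=\beta X_i+f(S_i)+f_0(S_i)+\epsilon_i .$$
Here $f$ is any isotropic field in dimension $d\ge2$ with $v=\mathbf Ef(0)^2<\infty$, independent of the $(X_i,S_i)$. The function $f_0$ is a fixed confounder in the reproducing kernel Hilbert space of $k_0$. The $\epsilon_i$ are iid, independent of everything else, with mean zero and variance $\sigma^2$. Fit over $I+K_0+\mathcal K_{SO(d)}$ with $\Phi=X$, and let $\hat\beta=r^TY/r^TX$.

COROLLARY 5.1. *If $w=\mathbf E\operatorname{Var}(X\mid S)>0$, then $\sqrt n(\hat\beta-\beta)\Rightarrow\mathcal N(0,\sigma^2/w)$. If $M\ge\sqrt{5v/4}+\|f_0\|_{k_0}/2+\sigma$, the interval*
$$\hat\beta\pm M\sqrt{n/\alpha}\,/\,r^TX$$
*has coverage at least $1-\alpha$ for every $n$. Its length is $O_P(n^{-1/2})$, uniformly over all laws of $X$ given $S$ with $w$ bounded away from zero.*

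PROOF. We have $(\hat\beta-\beta)\,r^TX=r^Tf+r^Tf_0+r^T\epsilon$. By (3) and the reproducing property,
$$\mathbf E[(r^Tf)^2\mid\mathcal F]\le\operatorname{tr}(B_0K_f)+v\mu,\qquad(r^Tf_0)^2\le\|f_0\|_{k_0}^2\,r^TK_0r .$$
Both bounds are $o_P(n)$ by Lemmas 4.4 and 4.7. Lemma 4.7 also gives $r^T\epsilon=\eta^T\epsilon+o_P(\sqrt n)$ and $r^TX/n\to w$. This proves the limit.

For finite $n$, the same bounds and (4) give $\mathbf E(r^T(Y-\beta X))^2\le M^2n$. Markov's inequality yields the coverage, with the interval read as $\mathbb R$ if $X=0$. Finally, $(B_K)_{ii}\ge1/(I+K_0+K)_{ii}\ge1/3$. Lemma 4.6 thus gives $r^TX\ge nw/3-o_P(n)$ uniformly. □

The limiting variance is the one that Robinson [1988] attains under smoothness conditions. Here $f$ and $\mathbf E[X\mid S]$ need not even be continuous.

### 5.2. Time Series and Network Data

Theorem 4.2 uses no geometry. The class may consist of mixtures of autoregressive covariances at irregular times, or mixtures of diffusion kernels on a graph. Means and linear effects of covariates $Z$ are removed by applying the theorem to orthonormal contrasts orthogonal to them. For Gaussian errors that are independent of $(X,Z)$, this gives a partial correlation test that is valid in finite samples.

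In contrast, every subgroup of $O(1)$ is finite. By Theorem 4.3(c), for random times in a bounded interval, stationarity and time reversibility do not permit a valid and consistent nonparametric test.

## 6. CONCLUSION

We showed that maximizing the marginal likelihood over a convex class of kernels protects the residuals against spurious correlation with every independent field in that class. For invariant mechanisms, this attains oracle performance whenever any valid and consistent test exists.

The results have limits. The rough part of the mechanism of $Y$ must be drawn independently of $X$, so a rough latent field shared by both variables is not covered. The finite-sample level averages over that draw, and the finite-sample critical values are conservative. The level of the calibrated test is pointwise and asymptotic. We have not run experiments or analyzed the cost of computing a fit.
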